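# Optimal Robust Estimation in Unbalanced Linear Models with Structured Covariance Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ independent subjects from a Gaussian linear model with linearly structured covariance matrices, of whom an unknown number $m$ have been replaced by outliers. Every subject may have its own number of measurements, design matrix and covariance structure. We construct an estimator of the $p$ regression and covariance parameters with the following property. With high probability, the subjects can be divided into two groups. Over the first group, the total variation distances between fitted and true distributions sum to at most $(2+\eta)m$. Over the second, their squares sum to at most a constant times $p+\log\log(m+3)$. There is no condition on the design, and the constant depends neither on $n$ nor on the numbers of measurements. We give a corresponding lower bound for every design, and show that the factor 2, the term $p$ and the iterated logarithm cannot be improved. Variants of the estimator are fully efficient, or attain the maximal asymptotic breakdown point in the presence of leverage points.

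## 1. Introduction

Repeated measurements on $n$ subjects are commonly described by
$$
y_i=X_i\beta+u_i,\qquad i=1,\dots,n,
$$
where $y_i\in\mathbb R^{k_i}$ and the covariance matrix of $u_i$ is determined by a parameter $\theta$. The linear mixed effects model is the main example. Robust estimators for it have largely been derived from the S-estimators of Rousseeuw and Yohai [23] and Davies [10], see [1, 6, 9].

Lopuhaä, Gares and Ruiz-Gazen [19] give a general theory of S-estimation for balanced models, in which all $k_i$ are equal, and Lopuhaä [18] treats efficient versions. The unbalanced case is left open in [19]. An S-estimator for that case and its asymptotic distribution are studied in [6].

These results describe particular estimators, either under infinitesimal contamination or at the point of breakdown. They do not tell how accurately $\xi=(\beta,\theta)\in\mathbb R^p$ can be estimated in a given design when $m$ subjects are outliers. In an unbalanced design, the answer must depend on how the information about each parameter is spread over the subjects.

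We answer this question for Gaussian models with a linear covariance structure. Let $t_i$ be the total variation distance between the fitted and the true distribution of subject $i$. Our estimator does not use $m$. With probability at least $1-\delta$, there is a set $I$ of subjects such that
$$
\sum_{i\in I}t_i\le(2+\eta)m,\qquad
\sum_{i\notin I}t_i^2\le C_\eta\{p+\log(1/\delta)+\log\log(m+3)\}. \tag{1.1}
$$
Here $\eta>0$ is arbitrary and $C_\eta$ depends only on $\eta$. Conversely, in every design, two parameter values related by inequalities of this form cannot be told apart.

The closest earlier results are those on $\rho$-estimators by Baraud, Birgé and Sart [3] and on total variation estimators by Baraud [2]. They apply to far more general models. With $m$ outliers they give bounds of the respective forms
$$
\sum_i t_i^2\le C(m+v\log n)\qquad\text{and}\qquad\sum_i t_i\le C(m+\sqrt{vn}), \tag{1.2}
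$$
where $v$ is a Vapnik–Chervonenkis dimension. The usual bounds on $v$ grow with the $k_i$. Inequality (1.1) recovers both forms with $p$ in place of $v$ and without the logarithm. It can also be better than both at once by a power of $n$, see Example 4.

For identically distributed observations, optimal rates for several covariance structures were found by Chen, Gao and Ren [5], see also [22]. For regression with clean random covariates, it is shown in [12] that the optimal rate depends on the design distribution. To our knowledge, (1.1) is new even for balanced models and for regression with a fixed design.

The estimator is built from pairwise tests, following [2, 3, 4, 13, 26]. The tests are modifications of Huber's clipped likelihood ratio [16]. The main work is to prove that the family of tests has entropy of order $p$, whatever the design and the dimensions. For this we represent a pair of covariance matrices by a vector of minors and show that minors of bounded order suffice. We combine this with Dudley's extraction argument [14], the sampling method of Clarkson and Shor [7], and the leverage bound of Cohen et al. [8].

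The results concern what is statistically attainable. The central model is Gaussian, the constants are not optimized, and we give no efficient algorithm.

Section 2 describes the model and Section 3 defines the estimator. Section 4 contains the error bound and Section 5 the lower bounds. Leverage points and the breakdown point are treated in Section 6. Proofs are collected in the Appendix.

## 2. Unbalanced models with structured covariances

The responses $y_1,\dots,y_n$ are independent, with
$$
y_i\sim P_{i,\xi}=N\big(X_i\beta,V_i(\theta)\big),\qquad V_i(\theta)=L_{i0}+\sum_{j=1}^l\theta_jL_{ij}. \tag{2.1}
$$
The $k_i\times q$ matrices $X_i$ and the symmetric $k_i\times k_i$ matrices $L_{ij}$ are known, and together we call them the *design*. The parameter $\xi=(\beta,\theta)$ ranges over a set $\Xi\subset\mathbb R^p$, where $p=q+l\ge1$. Our only assumption is that all $V_i(\theta)$ are positive definite on $\Xi$.

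**Example 1.** The linear mixed effects model $y_i=X_i\beta+Z_i\gamma_i+e_i$ has $V_i=Z_i\Sigma Z_i^T+\sigma^2I_{k_i}$. This is linear in $(\Sigma,\sigma^2)$.

**Example 2.** Multivariate regression with an unstructured covariance matrix and regression with stationary errors are of the form (2.1). They remain so if each subject is observed on its own fixed subset of the coordinates.

**Example 3.** With $k_i=1$ we obtain multiple regression with an arbitrary fixed design. We also obtain random effects meta-regression, where $V_i=\sigma_i^2+\theta$ with $\sigma_i^2$ known.

An *$m$-corruption* of the sample is obtained by replacing at most $m$ of the vectors $y_i$ by arbitrary vectors. The choice may depend on the whole sample and on $\xi$. Until Section 6 the design is left intact.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the Frobenius norm. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. Errors are measured by
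$$
t_i(\xi,\xi')=\mathrm{TV}(P_{i,\xi},P_{i,\xi'})=\sup_B|P_{i,\xi}(B)-P_{i,\xi'}(B)|.
$$
If $\mathcal I_i$ is the Fisher information matrix of subject $i$ at $\xi$, then by Lemma A.1,
$$
c\min\{1,|\mathcal I_i^{1/2}(\xi'-\xi)|\}\le t_i(\xi,\xi')\le C\min\{1,|\mathcal I_i^{1/2}(\xi'-\xi)|\}. \tag{2.2}
$$

## 3. Definitions

### 3.1 A test for one subject

Let $P=N(\mu,V)$ and $P'=N(\mu',V')$. Define $r\in[0,1]$ by
$$
r^2=\min\Big\{1,\ \operatorname{tr}\big[\{(V+V')^{-1}(V'-V)\}^2\big]+\tfrac12(\mu'-\mu)^T(V+V')^{-1}(\mu'-\mu)\Big\}.
$$
This quantity is symmetric in $P$ and $P'$ and is comparable to their total variation distance.

For $0<\epsilon\le1/2$, move the two covariance matrices slightly towards each other:
$$
\tilde P=N\big(\mu,V+\tfrac\epsilon2(V'-V)\big),\qquad \tilde P'=N\big(\mu',V'+\tfrac\epsilon2(V-V')\big).
$$
With Huber's function $\psi(x)=\max\{-1,\min(1,x)\}$, put
$$
\ell=\log\frac{d\tilde P'}{d\tilde P},\qquad \phi=\psi\Big(\frac{\ell}{\epsilon r}\Big),
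$$
and $\phi=0$ if $P=P'$. Interchanging $P$ and $P'$ changes the sign of $\phi$. The test is almost optimal, uniformly in the dimension.

**Lemma 1.** *For every $\eta>0$ there is an $\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$ and all $P,P'$ in any dimension,*
$$
\int\phi\,d(P'-P)\ge2(1-\eta)\,\mathrm{TV}(P,P').
$$

### 3.2 The estimator

For $\xi,\xi'\in\Xi$, let $r_i$ and $\phi_i$ correspond to the pair $(P_{i,\xi},P_{i,\xi'})$. For $0<\tau\le1$, give subject $i$ the weight $w_i=r_i\wedge\tau$, and define
$$
T_{\epsilon,\tau}(\xi,\xi')=\sum_{i=1}^n\Big\{w_i\Big(\phi_i(y_i)-\int\phi_i\,dP_{i,\xi}\Big)-\epsilon w_i^2\Big\}. \tag{3.1}
$$
A large value is evidence against $\xi$. Replacing one response changes (3.1) by at most $2\tau$. Moreover, whatever the data,
$$
T_{\epsilon,\tau}(\xi,\xi')+T_{\epsilon,\tau}(\xi',\xi)=\sum_{i=1}^n\Big\{w_i\int\phi_i\,d(P_{i,\xi'}-P_{i,\xi})-2\epsilon w_i^2\Big\}. \tag{3.2}
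$$
The following bound is the key to all our results.

**Proposition 1.** *There is a constant $K_\epsilon$, depending only on $\epsilon$, such that for every design, $\xi\in\Xi$, $0<\tau\le1$ and $u\ge0$, a sample from (2.1) satisfies*
$$
\mathbb P_\xi\Big(\sup_{\xi'\in\Xi}T_{\epsilon,\tau}(\xi,\xi')>K_\epsilon(p+u)\Big)\le e^{-u}.
$$

Fix $0<\delta<1$ and write
$$
\Lambda_m=p+\log(1/\delta)+\log\log(m+3).
$$
Let $\tau_0=\min\{1,\sqrt{\Lambda_0/n}\}$ and $\tau_j=2^{1-j}$ for $j\ge1$. For $h\ge1$ and $j\ge0$, let
$$
K_{hj}=K_{2^{-h}}\Big(p+\log\frac{2^h(j+1)(j+2)}{\delta}\Big).
$$
Define $m_n(\xi)$ as the smallest integer $m\ge0$ such that
$$
T_{2^{-h},\tau_j}(\xi,\xi')\le2m\tau_j+K_{hj}\qquad\text{for all }\xi'\in\Xi,\ h\ge1,\ j\ge0. \tag{3.3}
$$
It is a lower confidence bound for the number of outliers, supposing that $\xi$ is the true value. The estimator $\xi_n$ is any minimizer of $m_n$ over $\Xi$. Since $m_n$ takes values in $\{0,\dots,n\}$, a minimizer always exists.

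**Remark 3.1.** One may replace $K_{hj}$ by the corresponding exact quantile of the supremum under $\mathbb P_\xi$. The definition then contains no unspecified constant, and the proofs are unchanged.

## 4. Error bounds

**Theorem 1.** *For every design and every $\xi\in\Xi$, a sample from (2.1) has the following property with probability at least $1-\delta$. Let $m\ge0$, let $\xi_n$ be computed from any $m$-corruption of the sample, and put $t_i=t_i(\xi,\xi_n)$. Then for every $0<\eta\le1$ there is a set $I\subset\{1,\dots,n\}$ such that*
$$
\sum_{i\in I}t_i\le(2+\eta)m,\qquad\sum_{i\notin I}t_i^2\le C_\eta\Lambda_m. \tag{4.1}
$$
*Furthermore,*
$$
\frac1n\sum_{i=1}^nt_i\le(2+\eta)\frac mn+C_\eta\sqrt{\frac{p+\log(1/\delta)}n}. \tag{4.2}
$$
*The constant $C_\eta$ depends only on $\eta$.*

If all subjects have the same design, the left side of (4.2) is the total variation error of the fitted distribution. A number of subjects proportional to $p$ is then sufficient, however many measurements each subject has. The bound is informative for every contamination fraction below $1/2$, once $n/p$ is large.

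The next example shows why the two sums in (4.1) must be kept apart.

**Example 4.** In the random intercept model, let $N$ subjects be measured $k\ge2$ times and the other $n-N$ subjects once. The first $N$ subjects have a common distance $t$, and (4.1) gives $Nt\le3m+C\sqrt{N\Lambda_m}$. If $m+\Lambda_m\le cN$, then by (2.2) the estimated error variance satisfies
$$
\Big|\frac{\sigma_n^2}{\sigma^2}-1\Big|\le\frac C{\sqrt{k-1}}\Big(\frac mN+\sqrt{\frac{\Lambda_m}N}\Big).
$$
For fixed $k$, $N=\sqrt n$ and $m=\sqrt N$, this is of order $N^{-1/2}$, up to the iterated logarithm. The first bound in (1.2) gives $N^{-1/4}$, and the second does not tend to zero.

In general, (4.1) gives a bound for all linear functions of the parameter. Let $B_1$ and $B_2$ be the unit balls of $\ell_1^n$ and $\ell_2^n$, and consider the convex set
$$
\mathcal K=\big\{\Delta\in\mathbb R^p:(|\mathcal I_i^{1/2}\Delta|)_{i\le n}\in mB_1+\sqrt{\Lambda_m}\,B_2\big\}.
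$$

**Corollary 1.** *There are absolute constants $c$ and $C$ with the following property. Suppose that $|\mathcal I_i^{1/2}\Delta|\le c$ for all $i$ and all $\Delta\in\mathcal K$. Then, on the event of Theorem 1, $\xi_n-\xi\in C\mathcal K$. Hence, for all $x\in\mathbb R^p$ simultaneously,*
$$
|x^T(\xi_n-\xi)|\le C\inf\Big\{m\max_i|g_i|+\Big(\Lambda_m\sum_i|g_i|^2\Big)^{1/2}:\ \sum_i\mathcal I_i^{1/2}g_i=x\Big\}.
$$

The vector $g_i$ is the weight given to the standardized score of subject $i$. The infimum is the familiar compromise between gross-error sensitivity and standard error. For $m=0$ it equals $\sqrt{\Lambda_0}$ times the Cramér–Rao standard error. The best weights depend on $x$, $m$ and $\xi$, but the estimator does not.

**Remark 4.1.** Suppose that the $y_i$ are independent with arbitrary distributions $Q_i$, and let $\bar m=\sum_i\mathrm{TV}(Q_i,P_{i,\xi})$. By maximal coupling and Bernstein's inequality, the data are an $m$-corruption of a sample from (2.1), where $m\le\bar m+\sqrt{2\bar mu}+u$ with probability at least $1-e^{-u}$. Theorem 1 therefore also covers misspecified models and Huber's contamination model.

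**Remark 4.2.** Full efficiency can be obtained by a distance constraint, as in Maronna and Yohai [20]. Let $\tilde\xi_n$ be another estimator, such as maximum likelihood, and put $e_i=t_i(\xi_n,\tilde\xi_n)$. Report $\tilde\xi_n$ if $\sum_ie_i^2\le C\Lambda_0$, and $\xi_n$ otherwise. The bounds of Theorem 1 persist with larger $C_\eta$, as one sees by using the set $\{i\in I:e_i\le\eta t_i\}$ and rescaling $\eta$.

Suppose that $\sum_it_i(\xi,\tilde\xi_n)^2=O_P(1)$ on clean data. If $C$ is large enough and $\delta\to0$, however slowly, then on clean data $\tilde\xi_n$ is reported with probability tending to one.

## 5. Lower bounds

The first lower bound holds in every design and for every pair of parameter values. A *corruption rule* is a possibly randomized map that assigns an $m$-corruption to each sample.

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $u\ge1$ and $\xi,\xi'\in\Xi$. Suppose that for some set $I$, the distances $t_i=t_i(\xi,\xi')$ satisfy*
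$$
\sum_{i\in I}t_i\le\big(2m-6\sqrt{mu}\big)_+,\qquad\sum_{i\notin I}t_i^2\le cu,\qquad t_i\le\tfrac12\ \text{ for }i\notin I.
$$
*Then there are corruption rules under $\xi$ and under $\xi'$ for which the two error probabilities of any test between $\xi$ and $\xi'$ sum to at least $e^{-u}/3$.*

Take $u$ of order $\log(1/\delta)$. If this is at least of order $p+\log\log(m+3)$, the first two conditions agree with (4.1) up to constants. The third can fail for at most $4cu$ subjects. In this sense (4.1) describes the attainable accuracy of each individual design.

The factor 2 in Theorem 1 cannot be lowered. To see this, take $y_i\sim N(\beta,1)$, two very distant values of $\beta$, and $m=\lceil n/2+3\sqrt n\rceil$. With a smaller factor and large $n$, the estimator would distinguish the two values, which contradicts Theorem 2.

The term $p$ is also needed. Suppose that all subjects have the same design, that $\xi$ is identifiable, and that $\Xi$ contains all admissible values. A ball of radius $c\min\{1,\sqrt{p/n}\}$ in the information norm contains $8^p$ points separated by an eighth of the radius. By (2.2) and Fano's inequality, the minimax total variation error is at least of order $\min\{1,\sqrt{p/n}\}$.

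The iterated logarithm is absent from (4.2), so it plays no role when all subjects have the same design. In general it is the price of not knowing $m$, similar to the price of adaptation found by Lepski [17].

**Theorem 3.** *For every $K\ge1$ and all sufficiently large $n$, there is a design $y_i\sim N(x_i\beta,1)$, $\beta\in\mathbb R$, with the following property. Suppose that an estimator, for every $\beta$, every $m\le n$ and every corruption rule, satisfies*
$$
\sum_{i\in I}t_i\le Km,\qquad\sum_{i\notin I}t_i^2\le\Lambda\qquad\text{for some set }I,
$$
*with probability at least $3/4$. Then $\Lambda\ge c\log\log n$.*

## 6. Leverage points and the breakdown point

The breakdown point in [19] allows the design matrices of the outlying subjects to be replaced as well. We now allow this too. A replaced subject may report any response and any design whose covariance matrix is positive definite on $\Xi$. The distances $t_i$ still refer to the original design.

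**Theorem 4.** *There is a modification $\xi_n^\circ$ of the estimator for which the following holds with probability at least $1-2\delta$. For every $m$, every replacement of at most $m$ subjects together with their designs, and every $0<\eta\le1$, the distances $t_i=t_i(\xi,\xi_n^\circ)$ satisfy (4.1) and (4.2) with $7+\eta$ in place of $2+\eta$. Moreover,*
$$
\#\{i:t_i>1-c_\eta\}\le(2+\eta)m+C_\eta\Lambda_0, \tag{6.1}
$$
*where $c_\eta>0$ and $C_\eta$ depend only on $\eta$.*

We do not claim that 7 is optimal. The breakdown point is governed by (6.1), which retains the factor 2.

Say that subject $i$ *degenerates* along a sequence in $\Xi$ if $|X_i\beta|+\|V_i(\theta)\|+\|V_i(\theta)^{-1}\|\to\infty$. This is equivalent to $t_i(\xi,\cdot)\to1$. For a function $g:\Xi\to\mathbb R$, let $\nu(g)$ be the smallest number of subjects that degenerate along a sequence on which $|g|\to\infty$. The following is immediate from (6.1).

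**Corollary 2.** *Suppose that $(2+\eta)m+C_\eta\Lambda_0<\nu(g)$. Then, on the event of Theorem 4, $g(\xi_n^\circ)$ remains bounded over all replacements of $m$ subjects.*

If $\Xi=\mathbb R^q\times\Theta$ and $g=x^T\beta$, then
$$
\nu(g)=\min_{x^Tb\ne0}\#\{i:X_ib\ne0\}.
$$
Quantities of this kind are known to determine the maximal breakdown point in regression [21]. If all subjects have the same covariance structure, then $\nu(g)\ge n$ for the logarithms of the extreme eigenvalues of $V(\theta)$. In both cases Theorem 2 shows that $\nu(g)/2+O(\sqrt{\nu(g)})$ outliers can hide an arbitrarily large change in $g$. So Corollary 2 is optimal to first order.

For comparison, the breakdown point of the S-estimator in [19] is at best $\lfloor(n-\kappa+1)/2\rfloor/n$, where $\kappa$ is the largest number of observations on a hyperplane. That result is deterministic, but it requires $n>k$. Corollary 2 holds with high probability and gives breakdown point $1/2-o(1)$ for the covariance matrix whenever $n/\Lambda_0\to\infty$.

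## Appendix A. Proofs and technical lemmas

### A.1 Two normal distributions

The quantities in Section 3.1 are affine invariant. We may therefore take $P=N(0,I)$ and $P'=N(b,I+A)$. Write $a=(b,A)$, $|a|^2=|b|^2+\|A\|^2$ and $t=\mathrm{TV}(P,P')$, and put
$$
G=(I+A/2)^{-1},\qquad\Gamma=I-G,\qquad v=Gb/2,\qquad s=b^TGb/4,\qquad\omega=1-\epsilon.
$$
Then $0\prec G\prec2I$ and $|v|^2\le2s$. An eigenvalue $x$ of $A$ gives the eigenvalue $x/(2+x)$ of $\Gamma$, so the eigenvalues $\gamma_j$ of $\Gamma$ lie in $(-1,1)$. We have $r^2=\min\{1,\|\Gamma\|^2+s\}$. The covariance matrices of $\tilde P$ and $\tilde P'$ are $G^{-1}(I-\omega\Gamma)$ and $G^{-1}(I+\omega\Gamma)$. Finally, let
$$
\rho=\det(I-\Gamma^2)^{1/4}e^{-s/2},\qquad H=\det(I-\omega^2\Gamma^2)^{1/4}e^{-s/6}.
$$
Both are symmetric in $P$ and $P'$, and $\rho$ is their Hellinger affinity.

For the pair $(P_{i,\xi},P_{i,\xi'})$, with $V_i=V_i(\theta)$, the point $a$ is
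$$
a_i(\xi')=\Big(V_i^{-1/2}X_i(\beta'-\beta),\ V_i^{-1/2}\{V_i(\theta')-V_i\}V_i^{-1/2}\Big). \tag{A.1}
$$
This is linear in $\Delta=\xi'-\xi$, and $\Delta^T\mathcal I_i\Delta=|b|^2+\|A\|^2/2$.

**Lemma A.1.**

(i) *We have $\frac14\min(1,|a|)\le r\le|a|$, as well as $cr\le t\le Cr$ and $1-\rho\le Ct^2$.*

(ii) *We have $P(\phi\ne-1)\le2H$ and $P'(\phi\ne1)\le2H$.*

*Proof.* (i) Since $\|\Gamma\|\le\|A\|$ and $s\le|b|^2/2$, we have $r\le|a|$. If $r\le1/2$, then $\|A\|\le4\|\Gamma\|$ and $|b|^2\le8s$, so $|a|\le4r$.

For $|a|\le1/2$, the Kullback–Leibler divergence of $P'$ from $P$ is at most $|a|^2/2$. This gives $t\le Cr$ and $1-\rho\le Cr^2$.

By [11, Theorem 1.1], the total variation distance between $N(0,I)$ and $N(0,I+A)$ is at least $\min(1,\|A\|)/100$. Taking the difference of two independent observations shows that this distance is at most $2t$. The triangle inequality then gives $\mathrm{TV}(N(0,I),N(b,I))\le3t$. Hence $t\ge c\min(1,|a|)$.

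(ii) Diagonalize $A$, so that $\ell=\sum_j\ell_j(z_j)$. Put
$$
x=\frac{1-\gamma_j}{1-\omega\gamma_j},\qquad x'=\frac{1-\gamma_j}{1+\omega\gamma_j},\qquad s_j=\frac{(1-\gamma_j)b_j^2}4.
$$
Then $\sum_js_j=s$ and $2\ell_j=\log(x'/x)+xz_j^2-x'(z_j-b_j)^2$. A Gaussian integral gives
$$
\mathbb E_Pe^{\ell_j/2}=(1-\omega^2\gamma_j^2)^{1/4}\kappa^{-1/2}\exp\{-(1-x/2)s_j/\kappa\},\qquad\kappa=1+\frac{\omega\epsilon\gamma_j^2}{1-\omega\gamma_j}.
$$
Since $1\le\kappa\le2$ and $x\le2/(1+\omega)\le4/3$, we obtain $\mathbb E_Pe^{\ell/2}\le H$. If $\phi\ne-1$, then $\ell>-1$, so Markov's inequality proves the first claim. The second follows by symmetry. ∎

**Proof of Lemma 1.** If $H\le\epsilon^{1/6}$, then Lemma A.1(ii) gives $\int\phi\,d(P'-P)\ge2-8\epsilon^{1/6}$, which suffices.

If $H>\epsilon^{1/6}$, then
$$
1-\omega|\gamma_j|\ge\epsilon^{2/3}/2,\qquad\|\Gamma\|^2\le3\log(1/\epsilon),\qquad s\le\log(1/\epsilon). \tag{A.2}
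$$
The eigenvalues of the covariance of $P$ relative to that of $\tilde P$ are $1-\epsilon\gamma_j/(1-\omega\gamma_j)$, and similarly for $P'$. So Lemma A.1(i) gives
$$
e:=\mathrm{TV}(P,\tilde P)+\mathrm{TV}(P',\tilde P')\le C\epsilon^{1/3}\|\Gamma\|\le C\epsilon^{1/3}\sqrt{\log(1/\epsilon)}\;r.
$$
Let $\tilde p$ and $\tilde p'$ be the densities of $\tilde P$ and $\tilde P'$. The function $\phi$ has the sign of $\tilde p'-\tilde p$. Where $|\phi|<1$,
$$
|\tilde p'-\tilde p|=\tanh(|\ell|/2)(\tilde p+\tilde p')\le\tfrac12\epsilon r(\tilde p+\tilde p').
$$
Hence $\int\phi\,d(\tilde P'-\tilde P)\ge2\mathrm{TV}(\tilde P,\tilde P')-\epsilon r$, and so $\int\phi\,d(P'-P)\ge2t-\epsilon r-4e$. Since $r\le Ct$, the lemma follows. ∎

### A.2 Regularity of the tests

In Sections A.2 and A.3, the constants $c$ and $C$ may depend on $\epsilon$, but on nothing else.

For a function $f$ of $z\sim N(0,I)$, let $\|f\|_*=\inf\{x>0:\mathbb Ee^{|f|/x}\le2\}$. We use two standard facts about this norm, see [24, Chapter 2]. First, for symmetric $B$,
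$$
\|z^TBz-\operatorname{tr}B+b^Tz\|_*\le C(\|B\|+|b|).
$$
Second, a centered $f$ satisfies $\log\mathbb Ee^{\lambda f}\le C\lambda^2\|f\|_*^2$ for $|\lambda|\le c/\|f\|_*$.

Write the weighted test as
$$
f_a=F(r,\ell),\qquad F(r,\ell)=(r\wedge\tau)\,\psi\big(\ell/(\epsilon r)\big),\qquad F(0,\cdot)=0.
$$
From now on, primes indicate quantities belonging to a second point $a'$. For $r\ge r'$ and $r>0$, concavity of $x\wedge\tau$ and of $\psi$ on $[0,\infty)$ gives
$$
|F(r,\ell)-F(r',\ell')|\le\frac{r\wedge\tau}r\big\{2(r-r')+|\ell-\ell'|/\epsilon\big\}. \tag{A.3}
$$
We collect $\Gamma$, $v$ and $s$ in one matrix:
$$
M=\begin{pmatrix}I+A/2+bb^T/4&b/2\\b^T/2&1\end{pmatrix},\qquad
\Omega=I-M^{-1}=\begin{pmatrix}\Gamma&v\\v^T&-s\end{pmatrix},\qquad R=\|\Omega\|.
$$

**Lemma A.2.**

(i) *If $R\ge3$, then $r=1$ and $\|f_a+\tau\|_*\le C\tau/R$.*

(ii) *We have $\|\ell-\ell'\|_*\le C(1+R+R')^2\|\Omega-\Omega'\|$.*

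(iii) *For all sufficiently small $\zeta>0$, and all $a,a'$,*
$$
\|f_a-f_{a'}\|_*\le C\zeta(r\wedge\tau)+C\zeta^{-4}|a-a'|.
$$

(iv) *Let $x(a)=a/\sqrt{\tau^2+|a|^2}$. If $|a|,|a'|\le1$, then*
$$
\|f_a-f_{a'}\|_*\le C\tau\{|a|+|a'|+|x(a)-x(a')|\}.
$$

*Proof.* (i) From $|v|^2\le2s$ we get $R\le\|\Gamma\|^2+s+2$. Hence $r=1$ and $H\le e^{-(R-2)/16}$. The variable $f_a+\tau$ is bounded by $2\tau$ and is nonzero with probability at most $2H$, which gives the claim.

(ii) Put $h_1(x)=\omega x(1-x)/(1-\omega^2x^2)$ and $h_2(x)=h_1(x)-\operatorname{artanh}(\omega x)$. Writing out the two densities gives
$$
\begin{aligned}
\ell(z)={}&z^Th_1(\Gamma)z-\operatorname{tr}h_1(\Gamma)+\operatorname{tr}h_2(\Gamma)+2z^T(I+\omega\Gamma)^{-1}v\\
&-\frac2{1+\omega}\big\{s+\omega v^T(I+\omega\Gamma)^{-1}v\big\}.
\end{aligned} \tag{A.4}
$$
On $[-1,1]$, the functions $h_1$ and $(1+\omega x)^{-1}$ are Lipschitz, and $|h_2'(x)|\le C|x|$. A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in the Frobenius norm. Also, differentiation along the segment gives
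$$
|\operatorname{tr}h_2(\Gamma)-\operatorname{tr}h_2(\Gamma')|\le C(R+R')\|\Gamma-\Gamma'\|.
$$
Now (ii) follows term by term.

(iii) We have the identities
$$
\begin{aligned}
G-G'&=\tfrac12G(A'-A)G',\\
v-v'&=\tfrac12G\{b-b'+(A'-A)v'\},\\
s-s'&=\tfrac12(b-b')^T(v+v')+\tfrac12v^T(A'-A)v'.
\end{aligned}
$$
They imply
$$
\|\Omega-\Omega'\|\le C(1+R)(1+R')|a-a'|. \tag{A.5}
$$
The last identity also gives $|\sqrt s-\sqrt{s'}|\le(1+\sqrt{s\wedge s'})|a-a'|$. We always have
$$
|r-r'|\le\|\Gamma-\Gamma'\|+|\sqrt s-\sqrt{s'}|, \tag{A.6}
$$
and $r=r'$ if $s\wedge s'\ge1$. Therefore $|r-r'|\le C|a-a'|$.

If $R,R'\ge1/\zeta$, then (iii) follows from (i). If $|a-a'|\ge c\zeta$, it follows from $|f_a|,|f_{a'}|\le1$. In the remaining case, with $c$ small, (A.5) and $|R-R'|\le\|\Omega-\Omega'\|$ show that $R,R'\le C/\zeta$. Then (iii) follows from (A.3), (ii) and (A.5).

(iv) For $|a|\le1$, we have $\Gamma=A/2+O(|a|^2)$, $v=b/2+O(|a|^2)$ and $r=|a|/2+O(|a|^2)$. By (A.4), $\|\ell-\ell_a^0\|_*\le C|a|^2$, where
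$$
\ell_a^0=\tfrac\omega2(z^TAz-\operatorname{tr}A)+b^Tz
$$
is linear in $a$. So (A.3) gives $\|f_a-F(|a|/2,\ell_a^0)\|_*\le C\tau|a|$. With $x=x(a)$,
$$
\frac1\tau F(|a|/2,\ell_a^0)=\min\Big\{1,\frac{|x|}{2\sqrt{1-|x|^2}}\Big\}\,\psi\big(2\ell^0_{x/|x|}/\epsilon\big).
$$
The first factor is Lipschitz in $x$ and vanishes at zero. The second is bounded and is Lipschitz in $x/|x|$ for the norm $\|\cdot\|_*$. Hence the product is Lipschitz in $x$, which proves (iv). ∎

The next lemma removes the dependence on the dimension.

**Lemma A.3.** *Let $0<\alpha\le1$ and $0<\tau\le1$. In every dimension there is a random polynomial $Y$ in the entries of $a$, of degree at most $C\alpha^{-2}$, such that*
$$
\|f_a-f_{a'}\|_*>\alpha\tau\quad\text{implies}\quad\mathbb P\big(\operatorname{sign}Y(a)\ne\operatorname{sign}Y(a')\big)\ge c\alpha^8.
$$

*Proof.* Let $\zeta=c_0\alpha$, with $c_0$ small, and let $D=\lceil4\zeta^{-2}\rceil+1$. The entries of $B=M-I$ are polynomials of degree at most two in $a$. Its eigenvalues $\lambda_j>-1$ satisfy $R^2=\sum_j\lambda_j^2/(1+\lambda_j)^2$.

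Let $\Phi(a)$ be the vector of all minors of $B$, including the empty minor 1. Let $\Phi_0(a)$ be obtained by setting the minors of order above $3D$ to zero. Let $e_j(a)$ be the sum of squares of the minors of order $j$. By the Cauchy–Binet formula, $e_j$ is the $j$th elementary symmetric function of the squared eigenvalues of $B$, and
$$
\langle\Phi(a),\Phi(a')\rangle=\det(I+BB'). \tag{A.7}
$$
With probability $1/3$ each, let $Y$ be
$$
\langle g,(\tau,a)\rangle,\qquad e_D(a)-e_{D-1}(a),\qquad\text{or}\qquad\langle g,\Phi_0(a)\rangle,
$$
where $g$ is a standard normal vector of the appropriate size.

Suppose that the signs at $a$ and $a'$ differ with probability less than $\zeta^8$. We show that $\|f_a-f_{a'}\|_*\le C\zeta\tau$, with $C$ independent of $c_0$. This will prove the lemma.

A random hyperplane separates two vectors with probability equal to their angle divided by $\pi$. Therefore $|x(a)-x(a')|\le C\zeta^8$, and the angle between $\Phi_0(a)$ and $\Phi_0(a')$ is at most $C\zeta^8$. Also, $e_D-e_{D-1}$ has the same sign at $a$ and $a'$. By Lemma A.2(i) and symmetry, we may assume that $R\le1/\zeta$.

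*Step 1: minors of high order are negligible.* The probability distribution proportional to $(e_j(a))_{j\ge0}$ has mean
$$
\sum_j\frac{\lambda_j^2}{1+\lambda_j^2}\le2R^2<D/2.
$$
By Newton's inequalities, $je_j/e_{j-1}$ is non-increasing as long as $e_{j-1}>0$. If $e_D(a)>e_{D-1}(a)$, then $e_0(a)<\dots<e_D(a)$, and the mean would be at least $D/2$. So $e_D\le e_{D-1}$ at $a$, and hence also at $a'$.

At both points it follows that $e_j\le(D/j)e_{j-1}$ for $j\ge D$. Therefore $\sum_{j>3D}e_j\le2^{-D}e_{2D}$. Since $2^{-D/2}\le C\zeta^8$, the angle between $\Phi(a)$ and $\Phi(a')$ is at most $C\zeta^8$.

*Step 2: the minors control $\Omega$.* Put $S=(I+B^2)^{1/2}$ and
$$
U=S^{-1}(I+BB')S'^{-1},\qquad W=S^{-1}(B-B')S'^{-1}.
$$
Multiplying out gives $U^TU+W^TW=I$, so $(\det U)^2\le\exp(-\|W\|^2)$. By (A.7), $\det U$ is the cosine of the angle between $\Phi(a)$ and $\Phi(a')$. Hence $\|W\|\le C\zeta^8$.

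We have $\Omega-\Omega'=M^{-1}SWS'M'^{-1}$. The spectral norm of $M^{-1}S$ is $\max_j\sqrt{1+\lambda_j^2}/(1+\lambda_j)\le1+2R$. Consequently,
$$
\|\Omega-\Omega'\|\le C(1+R)(1+R')\zeta^8.
$$
Together with $R'\le R+\|\Omega-\Omega'\|$, this first gives $R'\le C/\zeta$ and then $\|\Omega-\Omega'\|\le C\zeta^6$.

*Step 3: conclusion.* By (A.6) and Lemma A.2(ii), $|r-r'|\le C\zeta^3$ and $\|\ell-\ell'\|_*\le C\zeta^4$. If $\max(r,r')\ge\zeta$, then (A.3) gives $\|f_a-f_{a'}\|_*\le C\zeta^2\tau$. Otherwise $|a|,|a'|\le4\zeta$, and Lemma A.2(iv) gives the bound $C\zeta\tau$. ∎

### A.3 Entropy and the proof of Proposition 1

The next lemma removes the dependence on $n$ and on the design.

**Lemma A.4.** *Let $U_1,\dots,U_n$ be linear maps from $\mathbb R^p$ into Euclidean spaces, let $N\ge2p$, and let $0<\zeta\le1$. Let $\mathcal F\subset\mathbb R^p$ be a finite set on which $\sum_i\min(1,|U_i\Delta|^2)\le N$. Then there are a subset $\mathcal F'$ with $\#\mathcal F'\ge(c\zeta)^p\,\#\mathcal F$ and a set $J$ of at most $12N$ indices such that*
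$$
\sum_{i\notin J}|U_i(\Delta-\Delta')|^2\le\zeta^2N\qquad\text{for all }\Delta,\Delta'\in\mathcal F'.
$$

*Proof.* Choose $\lambda>0$ such that $\lambda|\Delta|^2\le p$ on $\mathcal F$. For a set $S$ of indices, put
$$
Q_S=\lambda I+\sum_{i\in S}U_i^TU_i,\qquad\kappa_i(S)=\operatorname{tr}(U_iQ_S^{-1}U_i^T).
$$
If $x_j$ are the eigenvalues of $U_iQ_{S\setminus\{i\}}^{-1}U_i^T$, then
$$
\kappa_i(S\cup\{i\})=\sum_j\frac{x_j}{1+x_j}\ge\tfrac12\min\Big\{1,\sum_jx_j\Big\}\ge\tfrac12\min\{1,\kappa_i(S)\}.
$$
Also $\sum_{i\in S}\kappa_i(S)\le p$. Suppose that $S$ contains each index of a given set $E$ independently with probability $p/N$, and no other index. Then, as in [8],
$$
\mathbb E\sum_{i\in E}\min\{1,\kappa_i(S)\}\le\frac{2N}p\,\mathbb E\sum_{i\in S}\kappa_i(S)\le2N. \tag{A.8}
$$

Now sample $S$ in this way from all indices. Fix $\Delta\in\mathcal F$ and let $O=\{i:|U_i\Delta|>1\}$, so that $\#O\le N$. The event $S\cap O=\emptyset$ has probability at least $(1-p/N)^N\ge e^{-2p}$.

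Conditionally on this event, $\Delta^TQ_S\Delta$ has mean at most $2p$. By (A.8) with $E=O^c$, the conditional mean of $\sum_i\min\{1,\kappa_i(S)\}$ is at most $3N$. Markov's inequality shows that
$$
\Delta^TQ_S\Delta\le8p\qquad\text{and}\qquad\sum_i\min\{1,\kappa_i(S)\}\le12N
$$
hold together with unconditional probability at least $e^{-2p}/2$. By averaging, there is one set $S$ for which they hold for at least that fraction of $\mathcal F$.

Put $J=\{i:\kappa_i(S)\ge1\}$, so that $\#J\le12N$. The map $(U_i)_{i\notin J}$ sends $\{\Delta:\Delta^TQ_S\Delta\le8p\}$ onto an ellipsoid whose semi-axes $s_1,\dots,s_p$ satisfy
$$
\sum_js_j^2=8p\sum_{i\notin J}\kappa_i(S)\le96pN.
$$
By comparing volumes, this ellipsoid can be covered by $\prod_j(2+8s_j^2/x^2)^{1/2}$ balls of radius $x$. For $x=\zeta\sqrt N/2$, the arithmetic–geometric mean inequality bounds this number by $(C/\zeta)^p$. Take for $\mathcal F'$ the points that are mapped into the most heavily occupied ball. ∎

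Fix the true value $\xi$. With $a_i$ as in (A.1), define
$$
d(\xi',\xi'')^2=\sum_i\|f_{a_i(\xi')}-f_{a_i(\xi'')}\|_*^2,\qquad
\Xi_\sigma=\Big\{\xi'\in\Xi:\sum_iw_i(\xi,\xi')^2\le\sigma^2\Big\}.
$$

**Lemma A.5.** *Let $\sigma^2\ge p$ and $0<\alpha\le1$. If the points of a finite set $\mathcal F\subset\Xi_\sigma$ have mutual distances $d>\alpha\sigma$, then $\log\#\mathcal F\le Cp\log(2/\alpha)$.*

*Proof.* By Lemma A.1(i), $w_i\ge\frac14\min(\tau,|a_i|)$. So Lemma A.4 applies to the linear maps $U_i(\xi'-\xi)=a_i(\xi')/\tau$, with $N=16\sigma^2/\tau^2$.

Apply it with accuracy $\zeta^5$, where $\zeta=c_0\alpha$ and $c_0$ is small. We obtain a set $J$ with $\#J\le192\sigma^2/\tau^2$ and a subset $\mathcal F'$ with $\#\mathcal F'\ge(c\alpha^5)^p\,\#\mathcal F$. By Lemma A.2(iii), for any two points of $\mathcal F'$ the indices outside $J$ contribute at most
$$
C\zeta^2\sigma^2+C\zeta^{-8}\zeta^{10}\sigma^2\le\alpha^2\sigma^2/2
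$$
to $d^2$.

For distinct points, the indices in $J$ therefore contribute at least $\alpha^2\sigma^2/2$. Each contributes at most $C\tau^2$. Hence, for at least a fraction $c\alpha^2$ of $J$, the two tests differ by more than $c\alpha\tau$ in the norm $\|\cdot\|_*$.

Choose $i\in J$ uniformly, and compose the polynomial of Lemma A.3 with $a_i$. This gives a random polynomial in $\xi'$, of degree at most $D_0=C\alpha^{-2}$. Its sign separates any two given points of $\mathcal F'$ with probability at least $\pi_0=c\alpha^{10}$. With positive probability, $L=p+\lceil2\pi_0^{-1}\log\#\mathcal F'\rceil$ independent copies separate all pairs.

We use Warren's theorem [25] in the form given in [15, Corollary 2.1]: $L\ge p$ polynomials of degree at most $D_0$ in $p$ variables have at most $(8eD_0L/p)^p$ sign vectors in $\{-1,0,1\}^L$. Thus $x=p^{-1}\log\#\mathcal F'$ satisfies $e^x\le CD_0\pi_0^{-1}(1+x)$. This gives $x\le C\log(2/\alpha)$, and the lemma follows. ∎

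**Proof of Proposition 1.** Let $z_i=V_i(\theta)^{-1/2}(y_i-X_i\beta)$ and
$$
Z(\xi')=\sum_i\{f_{a_i(\xi')}(z_i)-\mathbb Ef_{a_i(\xi')}(z_i)\}.
$$
Then $T_{\epsilon,\tau}(\xi,\xi')=Z(\xi')-\epsilon\sum_iw_i^2$.

Let $X$ be one summand of $Z(\xi')-Z(\xi'')$. For $0\le\lambda\le c/\|X\|_*$, we have $\log\mathbb Ee^{\lambda X}\le C\lambda^2\|X\|_*^2$. For larger $\lambda$, the bound $|X|\le4$ gives $\log\mathbb Ee^{\lambda X}\le4\lambda\le C\lambda^3\|X\|_*^2$. Sum over the subjects, write $d=d(\xi',\xi'')$, and apply Chernoff's bound with $\lambda=\min\{(x/d^2)^{1/2},(x/d^2)^{1/3}\}$. This yields
$$
\mathbb P\big(Z(\xi')-Z(\xi'')>C(d\sqrt x+d^{2/3}x^{2/3})\big)\le e^{-x}. \tag{A.9}
$$

Let $\sigma^2\ge p+u$. The set $\Xi_\sigma$ has diameter at most $C\sigma$ and contains $\xi$, where $Z$ vanishes. By Lemma A.5, for each $h\ge0$ it has a $2^{-h}\sigma$-net with at most $e^{Cp(h+1)}$ points.

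Join each net point to a nearest point of the previous net, and join the points of the first net to $\xi$. Apply (A.9) to every link at level $h$, with $x=C(h+1)(p+u)$. Summing over the levels shows that, with probability at least $1-e^{-u}$,
$$
\sup_{\Xi_\sigma}Z\le C\{\sigma\sqrt{p+u}+\sigma^{2/3}(p+u)^{2/3}\}\le C\sigma\sqrt{p+u}. \tag{A.10}
$$
The bound passes from the nets to a countable dense subset by convergence in $L^2$, and then to $\Xi_\sigma$ because $Z$ is continuous in $\xi'$.

Finally, apply (A.10) with $\sigma_j^2=4^j(p+u)$ and with $u+j$ in place of $u$, for all $j\ge1$. These bounds hold together with probability at least $1-e^{-u}$. On $\Xi_{\sigma_1}$ they give $T_{\epsilon,\tau}\le C(p+u)$. On $\Xi_{\sigma_j}\setminus\Xi_{\sigma_{j-1}}$, for $j\ge2$, they give
$$
T_{\epsilon,\tau}\le\big(C2^j\sqrt{j+1}-\epsilon4^{j-1}\big)(p+u).
$$
The first factor is bounded above uniformly in $j$. ∎

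### A.4 Proofs for Section 4

**Proof of Theorem 1.** By Proposition 1 and a union bound, the clean sample satisfies $m_n(\xi)=0$ with probability at least $1-\delta$. On this event, every $m$-corruption satisfies $m_n(\xi_n)\le m_n(\xi)\le m$. So (3.3) holds for both $(\xi,\xi_n)$ and $(\xi_n,\xi)$, and the right side of (3.2) is at most $4m\tau_j+2K_{hj}$.

By Lemma 1 and $w_i\le Ct_i$, we can choose $h$, depending only on $\eta$, so that the right side of (3.2) is at least $2(1+\eta/4)^{-1}\sum_iw_it_i$. Therefore
$$
\sum_i(r_i\wedge\tau_j)\,t_i\le(2+\eta/2)m\tau_j+2K_{hj}\qquad\text{for all }j\ge0. \tag{A.11}
$$

Let $L=C_\eta\Lambda_m\ge1$ be an upper bound for $K_{hj}$ over $j\le1+\log_2(m+1)$. If $\eta m\le4L$, take $\tau_1=1$ and $I=\emptyset$. Since $t_i\le Cr_i$, inequality (A.11) gives $\sum_it_i^2\le CL/\eta$.

If $\eta m>4L$, choose $j\ge1$ with $4L\le\eta m\tau_j<8L$. Then $\tau_j\ge1/m$, so $K_{hj}\le L$. For $I=\{i:r_i\ge\tau_j\}$, inequality (A.11) gives
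$$
\sum_{i\in I}t_i\le(2+\eta/2)m+\frac{2L}{\tau_j}\le(2+\eta)m,\qquad
\sum_{i\notin I}t_i^2\le C\sum_{i\notin I}r_it_i\le\frac{CL}\eta.
$$
This proves (4.1).

If $\tau_0=1$, then (4.2) is trivial. Otherwise, split the subjects according to whether $r_i\ge\tau_0$, and use (A.11) with $j=0$. We obtain
$$
\sum_it_i\le(2+\eta)m+2K_{h0}/\tau_0+Cn\tau_0,
$$
which implies (4.2). ∎

**Proof of Corollary 1.** Let $\|\cdot\|_\circ$ be the norm with unit ball $mB_1+\sqrt{\Lambda_m}B_2$. It is monotone in the absolute values of the coordinates. Put $d_i=|\mathcal I_i^{1/2}(\xi_n-\xi)|$. By (2.2) and (4.1) with $\eta=1$, we have $\|d\wedge1\|_\circ\le C_0$.

Take $c=1/(2C_0)$. Suppose that $\|d\|_\circ>2C_0$, and choose $\lambda<1$ with $\|\lambda d\|_\circ=2C_0$. The hypothesis gives $\lambda d_i\le1$ for all $i$. Then $\lambda d\le d\wedge1$, which is a contradiction. Hence $\|d\|_\circ\le2C_0$.

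If $\sum_i\mathcal I_i^{1/2}g_i=x$, then $|x^T(\xi_n-\xi)|\le\sum_i|g_i|d_i$. Hölder's inequality gives the second claim. ∎

### A.5 Proofs for Section 5

**Proof of Theorem 2.** Under either parameter value, couple each $y_i$, $i\in I$, maximally with a vector from $(P_{i,\xi}+P_{i,\xi'})/2$, independently over $i$. Substitute these vectors if this requires at most $m$ changes, and otherwise do nothing.

The number of required changes is a sum of independent Bernoulli variables with total mean $\sum_{i\in I}t_i/2\le(m-3\sqrt{mu})_+$. By Chernoff's bound, it exceeds $m$ with probability at most $e^{-9u/2}$.

Let $Q$ and $Q'$ be the distributions obtained by always substituting. They agree on the subjects in $I$. For $i\notin I$, we have $1-\rho_i\le t_i\le1/2$ and $1-\rho_i\le Ct_i^2$. So for small $c$, the Hellinger affinity of $Q$ and $Q'$ is $\prod_{i\notin I}\rho_i\ge e^{-u/2}$.

By Le Cam's inequality, the errors of any test between $Q$ and $Q'$ sum to at least $e^{-u}/2$. Subtracting $2e^{-9u/2}$ leaves at least $e^{-u}/3$. ∎

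**Proof of Theorem 3.** Let $B=\lceil2000K\rceil$, and let $J$ be the largest integer with $\sum_{j=1}^{2J}B^{2j}\le n$. For $j=1,\dots,2J$, form a group of $B^{2j}$ subjects with design value $(2B)^{-j}$. The remaining subjects have design value zero.

We may assume that $\Lambda\ge1$. Put $S=100\sqrt\Lambda$. We may also assume that $S\le B^J$, since otherwise the conclusion is clear. Consider the values $\beta_j=2^jS$ for $J<j\le2J$.

Under $\beta_j$, couple the responses in the groups $h<j$ maximally with standard normal variables. The expected number of changes is at most
$$
\tfrac12\sum_{h<j}B^{2h}(2B)^{-h}2^jS\le2SB^{j-1}.
$$
So with probability at least $9/10$, at most $m_j=\lfloor20SB^{j-1}\rfloor\le n$ changes are needed. Let $Q_j$ be the distribution obtained by always making them. Its Kullback–Leibler divergence from $N(0,I_n)$ is $\frac12\sum_{h\ge j}4^{j-h}S^2\le S^2$.

The subjects in group $j$ have a common distance $t$. The assumed bound gives $B^{2j}t\le Km_j+B^j\sqrt\Lambda$, and so $t\le SB^{-j}/50$. On the other hand, an estimation error of at least $\beta_j/4$ would give $t\ge SB^{-j}/12$.

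Hence, under $Q_j$, the estimator lies in $(3\beta_j/4,5\beta_j/4)$ with probability at least $3/4-1/10$. These $J$ intervals are disjoint. Fano's inequality gives $S^2+\log2\ge0.65\log J$. Since $J\ge c\log n/\log B$, the theorem follows. ∎

### A.6 Proofs for Section 6

**Proof of Theorem 4.** We add tests that use only subjects whose two distributions are almost singular. With $H$ as in Section A.1, put $\chi=\min\{1,(2-\epsilon^{-1/6}H)_+\}$ and
$$
T_\epsilon^\circ(\xi,\xi')=\sum_i\Big\{\chi_ir_i\Big(\phi_i(y_i)-\int\phi_i\,dP_{i,\xi}\Big)-\epsilon r_i^2\Big\}.
$$
By Lemma A.1(ii), each summand lies in $[-9\epsilon^{1/6},2]$.

We have $\chi=1$ when $R\ge C_\epsilon$. Differentiating $\log H$ as in the proof of Lemma A.2(ii) gives
$$
|\chi-\chi'|\le C_\epsilon(1+R+R')\|\Omega-\Omega'\|.
$$
In the proofs of Lemmas A.2(iii) and A.3, each case uses boundedness, or that $R$ and $R'$ are both large, or a bound on $\|\Omega-\Omega'\|$. These proofs therefore apply to $\chi f_a$ as well. Consequently Lemma A.5 and Proposition 1 hold for $T_\epsilon^\circ$, after increasing $K_\epsilon$.

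Let $m_n^\circ(\xi)$ be the smallest integer $m\ge0$ such that $m_n(\xi)\le3m$ and
$$
\sup_{\xi'}T_\epsilon^\circ(\xi,\xi')\le(2+9\epsilon^{1/6})m+K_{h1}\qquad\text{for all }\epsilon=2^{-h}.
$$
Here everything is computed from the observed design. Let $\xi_n^\circ$ minimize $m_n^\circ$.

With probability at least $1-2\delta$, the clean sample satisfies $m_n^\circ(\xi)=0$. The summands of (3.1) lie in $[-5\tau/2,2\tau]$. So, after $m$ subjects have been replaced, $m_n^\circ(\xi_n^\circ)\le m_n^\circ(\xi)\le m$.

The proof of Theorem 1 now applies to the observed design, with $3m$ in place of $m$. Adding the replaced subjects to $I$ and rescaling $\eta$ gives the first assertion. Moreover, (A.11) with $\eta=1$ and $j=1$ shows that $\sum r_i^2\le C(m+\Lambda_0)$ over the retained subjects.

For (6.1), restrict the sums to the retained subjects. Since every discarded summand is at least $-9\epsilon^{1/6}$, the restricted sums satisfy
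$$
T_\epsilon^\circ(\xi,\xi_n^\circ)\le9\epsilon^{1/6}m+K_{h1},\qquad
T_\epsilon^\circ(\xi_n^\circ,\xi)\le(2+18\epsilon^{1/6})m+K_{h1}.
$$
The first inequality comes from the clean sample and the second from the observed one. Adding them gives
$$
\sum_{i\text{ retained}}\chi_ir_i\int\phi_i\,d(P_{i,\xi_n^\circ}-P_{i,\xi})\le(2+C\epsilon^{1/6})m+C_\epsilon\Lambda_0.
$$

For small $\epsilon$, all terms on the left are nonnegative by Lemma A.1(ii). If $r<1$, then $H^4\ge e^{-2/3}(1-\|\Gamma\|^2)\ge(1-r)/2$. So a term with $H_i\le\epsilon^{1/6}$ is at least $2-C\epsilon^{1/6}$. Choosing $\epsilon$ small in terms of $\eta$, we find that at most $(1+\eta)m+C_\eta\Lambda_0$ retained subjects have $H_i\le\epsilon^{1/6}$.

Every other retained subject satisfies (A.2), and hence $1-|\gamma_j|\ge\epsilon^{2/3}/2-\epsilon\ge\epsilon$. Its affinity $\rho_i$ is therefore bounded below in terms of $\epsilon$, so that $1-t_i\ge\rho_i^2/2\ge c_\eta$. Counting the $m$ replaced subjects as well proves (6.1). ∎
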